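# Inapproximability of LQ Performance in Asynchronous Event-Triggered Consensus and Certification by Joint Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered consensus protocols are certified through sufficient conditions, which can be very conservative. This paper shows that, under asynchronous triggering, no algorithm can remove this conservatism in general. We consider the rule of Nishida and Okano for disturbance-free linear agents with rational data, and the worst-case ratio of its LQ cost to that of all-time communication. For every $\rho>1$, no algorithm can distinguish designs with ratio at most $\rho$ from designs that fail to reach consensus on an open set of initial states. This holds for two agents of a fixed, large dimension with a Riccati gain. If each agent has its own time-out, a fixed bound on the ratio still cannot be distinguished from divergence for almost every initial state. In contrast, if all agents broadcast jointly every $T$ steps, then on any connected graph the ratio, when finite, can be computed to any accuracy. Moreover, every design whose ratio is below $\rho$ acquires a finite certificate of the level $\rho$, in expectation, when sufficiently rare random joint broadcasts are added.

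## I. Introduction

In event-triggered consensus, an agent transmits only when a local error becomes large [2]. Whether this is worthwhile depends on how much control performance is lost. Comparisons with time-triggered control are available for special models [3], [4]. For general linear agents, Nishida and Okano [1] gave a local triggering rule and a sufficient condition under which its LQ cost is at most $\rho$ times that of all-time communication. In their example, the certified ratio is $1.2$ and the simulated ratio is $0.996$. They trace part of this gap to the enforcement of a global constraint by local, asynchronous decisions, and leave its reduction to future work.

One would like a sequence of tests whose conservatism tends to zero. This paper shows that the existence of such tests depends on whether the agents are made to transmit together.

1. For the rule of [1] and any $\rho>1$, a ratio of at most $\rho$ cannot be distinguished algorithmically from failure of consensus, even for two agents of a fixed dimension (Theorem 1). Every sound verification method therefore fails to certify even consensus for some almost lossless designs.
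2. A similar obstruction holds when each agent has its own time-out, with a fixed constant in place of an arbitrary $\rho>1$ (Theorem 2).
3. With periodic joint broadcasts, finite-horizon tests certify every level above the true ratio (Theorem 3). Random joint broadcasts preserve, in expectation, any level above the ratio of the original design, and make it certifiable (Theorem 4).

The closest earlier results concern undecidable stability questions for hybrid and piecewise affine systems [5], [6], and the Turing completeness of state-dependent averaging [7]. For single-loop event-triggered control, [8] gives a semi-algorithm for the average inter-sample time. These results do not give the gap proved here. If every state of a homogeneous piecewise linear map is a possible initial state, then uniform exponential stability has a finite certificate: some iterate halves the norm. An asynchronous protocol has internal states that are not initial states, and our constructions use them. The main difficulty is that the LQ constraint covers *all* initial states, including those that imitate the last steps of a halting computation.

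We use Minsky's counter machines [9] with the usual encoding of counters by powers of two (see, e.g., [10]). The positive results adapt finite-step Lyapunov functions [11] and dynamic programming inequalities [12].

Section II states the problem, and Section III collects preliminaries. Sections IV and V prove the negative results, and Section VI proves the positive ones. Section VII discusses their scope, and Section VIII concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|e\|_\Omega^2:=e^\top\Omega e$, and $z^+$ is the next value of $z$. Time intervals are sets of integers.

## II. Problem Formulation

We use the setting of [1]. A connected undirected graph with weights $a_{ij}$ and Laplacian $L$ links the agents
$$x_i[k+1]=Ax_i[k]+Bu_i[k],\qquad i=1,\dots,N.$$
The cost is
$$J(x[0])=\sum_{k=0}^\infty x^\top[k](L\otimes Q)x[k]+u^\top[k](I\otimes R)u[k].$$
The inputs are $u_i=-cF\sum_j a_{ij}(\hat x_i-\hat x_j)$. If agent $i$ transmits at time $k$, then $\hat x_i[k]=x_i[k]$ and $\hat u_i[k]=u_i[k]$. Otherwise, $\hat u_i[k]=\hat u_i[k-1]$, and $\hat x_i[k]$ equals
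$$\bar x_i[k]:=A\hat x_i[k-1]+B\hat u_i[k-1].$$
All agents transmit at time $0$. Agent $i$ transmits at $k\ge1$ if and only if
$$\|\bar x_i[k]-x_i[k]\|_{\Omega_i}^2>\sigma\hat\phi_i[k-1],\qquad
\hat\phi_i:=\tfrac12\sum_j a_{ij}\|\hat x_i-\hat x_j\|_Q^2+\|u_i\|_R^2. \tag{1}$$
We write $J_{\rm etc}$ for the resulting cost, and $J_{\rm all}$ for the cost when all agents always transmit.

A *design* consists of the graph and $(A,B,Q,R,F,c,\{\Omega_i\},\sigma)$, all rational. It is *admissible* if the following conditions hold.

- $(A,B)$ is stabilizable, $Q,R,\Omega_i\succ0$, and $\sigma>0$.
- $F=(R+B^\top PB)^{-1}B^\top PA$, where $P\succ0$ solves $P=Q_\ell+A^\top PA-A^\top PBF$ for some $Q_\ell\succ0$.
- With $\theta:=(\lambda_{\min}(R)/\lambda_{\max}(R+B^\top PB))^{1/2}$,
$$\frac1{(1+\theta)\lambda_2(L)}<c<\frac1{(1-\theta)\lambda_N(L)}. \tag{2}$$

These conditions imply the standing assumptions of [1], under which all-time communication achieves consensus [1, Lemma 1], [13]. Our objective is to determine whether
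$$\rho^\star:=\inf\{\rho\ge0:\ J_{\rm etc}(x)\le\rho J_{\rm all}(x)\ \text{for all }x\}\in[0,\infty]$$
can be estimated from the design. The performance constraint of [1] is $\rho^\star\le\rho$.

*Remark 1:* A trajectory of finite cost reaches consensus. Hence $\rho^\star=\infty$ if consensus fails for some initial state.

## III. Two-Agent Systems and Counter Machines

Consider two agents joined by an edge of weight one. Set $z:=x_1-x_2$, $v:=u_1-u_2$, $K:=-2cF$, and
$$p_1:=z+2(\hat x_1-x_1),\quad p_2:=z-2(\hat x_2-x_2),\quad h_1:=2\hat u_1,\quad h_2:=-2\hat u_2.$$
We call $p_i$ the *copy* and $h_i$ the *held input* of agent $i$. Since $u_1=-u_2=v/2$, substitution gives
$$z^+=Az+Bv,\qquad v=K\hat z,\qquad \hat z:=\tfrac12(p_1+p_2).$$
With $\bar p_i[k]:=Ap_i[k-1]+Bh_i[k-1]$, we also have
$$(p_i[k],h_i[k])=\begin{cases}(z[k],\,v[k])&\text{if agent $i$ transmits at }k,\\ (\bar p_i[k],\,h_i[k-1])&\text{otherwise.}\end{cases}$$
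The stage cost is $\|z\|_Q^2+\frac12\|v\|_R^2$. In both constructions we choose
$$\sigma=\tfrac14,\qquad Q=2I-\tfrac12K^\top RK. \tag{3}$$
Then (1) becomes
$$\|\varepsilon_i[k]\|_{\Omega_i}>|\hat z[k-1]|,\qquad \varepsilon_i:=\bar p_i-z. \tag{4}$$
One step after agent $i$ transmits, $\varepsilon_i=0$. In particular, nobody transmits at time $1$. Multiplying $z[0]$ by a nonzero number does not change the transmission times.

The following lemma lets us choose the gain first and satisfy the Riccati condition afterwards.

**Lemma 1.** *Let $A_0,B_0,K_0$ be rational, with $B_0^\top B_0=I$, $B_0^\top A_0=0$, and $H:=A_0+B_0K_0$ Schur stable. For rational $\lambda>0$, define $(A,B)$ on $z=(\zeta,y)$ by*
$$\zeta^+=A_0\zeta+B_0v,\qquad y^+=-\lambda K_0\zeta,$$
*and let $K=[K_0\ \ 0]$. For all sufficiently small rational $r\in(0,1]$, the choices $R=rI$, $c=(1+r)/2$, $F=-K/(1+r)$, and (3), with any rational $\Omega_i\succ0$, give an admissible design with $I\preceq Q\preceq2I$. One $r$ serves for all triples in a compact set on which the matrix conditions hold.*

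*Proof.* The Riccati condition is invariant under rescaling $y$, so take $\lambda=1$. Use the coordinates $e:=B_0^\top\zeta+y$ and $\tilde\zeta:=\zeta-B_0e$. They satisfy $e^+=v-K_0\zeta$ and $\tilde\zeta^+=H\zeta$.

Let $P_0-H^\top P_0H=I$, and define $P\succ0$ by $\|z\|_P^2=|e|^2+\kappa_1\|\tilde\zeta\|_{P_0}^2$. The minimizer of $r|v|^2+\|z^+\|_P^2$ is $v=K_0\zeta/(1+r)=-Fz$. For a constant $C$,
$$\|z\|_P^2-\min_v\big(r|v|^2+\|z^+\|_P^2\big)\ge|e|^2+\kappa_1\big(|\zeta|^2-C|\zeta||e|\big)-Cr|\zeta|^2.$$
The left side defines $Q_\ell$. It is positive definite if first $\kappa_1$ and then $r$ are chosen small.

Since $B^\top PB=I$, we have $\theta^2=r/(1+r)$ and $2c=1/(1-\theta^2)$. This gives (2), because $\lambda_2(L)=2$. The matrix $A+BK$ is Schur stable, and $Q\succeq I$ for small $r$. All choices are uniform on compact sets. ∎

A two-counter machine has finitely many instructions. An instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and branches on the result. A jump may lead to halting.

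**Lemma 2** ([9]). *There is a two-counter machine for which the set $\mathcal H$ of $\nu\in\mathbb Z_{\ge0}$ such that it halts from the counter values $(\nu,0)$ is undecidable.*

We fix this machine. Encode instruction $l$ with counter values $(n_1,n_2)$ by $\mathbf e_l\otimes(1,2^{-n_1},2^{-n_2})^\top$, where $\mathbf e_l$ is a coordinate vector. Encode the halted machine by $0$. Let $\xi_0,\xi_1,\dots$ be the run on input $\nu$. Then $|\xi_j|\le\sqrt3$, and only one entry of $\xi_0$ depends on $\nu$.

Let $\delta_j=1$ if step $j$ tests a counter and finds it zero, and let $\delta_j=0$ otherwise. Each branch of an instruction acts linearly on the block of that instruction. Hence there are fixed rational matrices $M_0,M_1$ and row vectors $\chi,\tau$ with
$$\xi_{j+1}=M_{\delta_j}\xi_j,\qquad \chi\xi_j=1\ \text{ if }\xi_j\ne0,\qquad
\tau\xi_j\ \begin{cases}=1&\text{if }\delta_j=1,\\ \in[0,\frac12]&\text{if }\delta_j=0.\end{cases}$$
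In the next section, the triggering rule selects $\delta_j$.

## IV. LQ Performance under Asynchronous Triggering

Let $\mu>0$ be a sufficiently small rational number. In this section, constants in $O(\cdot)$ depend only on the fixed machine.

The state $\zeta$ consists of scalars $s,\omega,a,b$, a vector $X=(X_0,X_1,X_2,X_3,Y)$ whose five blocks have the size of $\xi_0$, and a vector $a'$ of the size of $X$. The unactuated coordinates obey
$$\begin{aligned}
&s^+=0,\qquad \omega^+=\mu(\omega+s),\qquad X_2^+=\mu X_1,\qquad X_3^+=\mu X_2,\\
&X_0^+=\mu\big(M_1Y+M_0(X_3-Y)\big)+\tfrac12\mu^3\xi_0s .
\end{aligned}$$
Each of $X_1,Y,a,a',b$ has its own input, and its next value equals that input. Superscripts select components, and hats denote components of $\hat z$. The feedback is
$$\begin{aligned}
&v^{X_1}=2\mu\hat X_0,\qquad v^{Y}=2\mu\hat X_2,\qquad v^{a}=\mu^9\hat\omega,\qquad v^{a'}=\mu^9\hat X,\\
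&v^{b}=2\hat a-(2+\mu^{-1})\mu^9\hat\omega .
\end{aligned}$$
The column of $b$ in $H$ is zero, and all rows other than that of $b$ are $O(\mu)$. Thus $H$ is Schur stable, also when $2^{-\nu}$ is replaced by any number in $[0,1]$. We apply Lemma 1 with $\lambda=\mu$ and one $r$ for all $\nu$.

Let $\varepsilon^{\rm un}$ collect the unactuated components of $\varepsilon$, including $y$. Define $\Omega_1,\Omega_2\succ0$ by
$$\begin{aligned}
\|\varepsilon\|_{\Omega_1}^2={}&\tfrac12\big|(\varepsilon^a,\ \varepsilon^b+2\varepsilon^a)\big|^2+\mu^{-2}\big|(\varepsilon^{X_1},\varepsilon^Y,\varepsilon^{a'})\big|^2+|\varepsilon^{\rm un}|^2\\
&+\tfrac94\mu^{-6}\Big[(\tau\varepsilon^{X_1})^2+\big(\chi(\varepsilon^{X_3}+\varepsilon^Y)\big)^2\Big],\\
\|\varepsilon\|_{\Omega_2}^2={}&\tfrac65|\varepsilon^b|^2+\mu^{-16}\big|(\varepsilon^a,\varepsilon^{a'})\big|^2+\mu^{-2}\big|(\varepsilon^{X_1},\varepsilon^Y)\big|^2+|\varepsilon^{\rm un}|^2 .
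\end{aligned}$$
We call this design $\mathcal D_\nu$.

The coordinate $\omega$ sets the threshold, and $X$ runs the machine. Through $a$ and $a'$, a held input records the state at the last transmission. The pair $(a,b)$ admits a deadlock in which both agents stay silent at a nonzero disagreement. We will see that the deadlock requires agent 2 to hold a record, made at time $0$, that the machine was started correctly.

No input reaches $s$ or $\omega$, so $\hat\omega=\omega$. Suppose that agent $i$ transmits at $t\ge2$ and the other agent $i'$ does not. Then $p_i^a[t]=\mu^9\omega[t-1]=h_i^a[t]/\mu$ and $p_{i'}^a[t]=h_{i'}^a[t]$. Therefore
$$h_i^b[t]=h_{i'}^a[t]-2h_i^a[t]. \tag{5}$$
Let $\Lambda[k]$ be the largest of $|z|,|p_1|,|p_2|,|h_1|,|h_2|$ at time $k$. The main result rests on three lemmas.

**Lemma 3.** *Take any transmission schedule in which both agents transmit at time $0$, whether or not it obeys (4). Then $\Lambda[j]=O(\Lambda[k])$ for $j\ge k$, and $|v[k]|+|z[k+1]|=O(\mu)|z[0]|$ for $k\ge1$.*

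*Proof.* Omit the $b$-components. Let $\pi[k]$ be the largest norm of $z,p_1,p_2$, and let $\eta[k]$ be the largest norm of $h_1,h_2$. No update reads $b$, so for a constant $C$,
$$\pi[k+1]\le C\mu\pi[k]+\eta[k],\qquad \eta[k+1]\le\max\{\eta[k],C\mu\pi[k+1]\}.$$
If $2C\mu\le1$, then $\max\{\eta[k],C\mu\pi[k]\}$ is nonincreasing and is at least $\pi[k+1]/2$. Its initial value is $O(\mu)|z[0]|$. Finally, $|v[j]|=O(\pi[j])$, and every $b$-component after time $k$ equals some $h_i^b[k]$ or some $v^b[j]$ with $j\ge k$. ∎

The *nominal trajectory* starts from $s=1$ with all other coordinates zero. Along it, $v[0]=0$ and $\omega[k]=\mu^k$ for $k\ge1$.

**Lemma 4.** *The nominal trajectory has the following properties.*

*(a) If $\xi_j\neq0$, then agent 2 is silent on $[4j+1,4j+4]$. In this interval, agent 1 transmits at $4j+4$, at $4j+2$ if $\delta_j=1$, and at no other time. The two sides of (4) differ by at least $\mu^{k-1}/5$.*

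*(b) If $\xi_j\ne0=\xi_{j+1}$, then nobody transmits after $t:=4j+4$, the difference between the two sides of (4) stays bounded away from zero, and $b[k]\to\mu^{t+9}$.*

*Proof.* (a) We use induction on time. At $k=4j+1$, the induction hypothesis is that $\hat X_0=\frac12\mu^{k+2}\xi_j$, that the other blocks of $X$ vanish in $z,p_1,p_2$, and that $h_2$, $h_1^{X_1}$, and $h_1^Y$ are zero. This holds for $j=0$.

Under the stated schedule, the blocks of $X$ evolve as follows. Entries are divided by $\mu^{k+2}$, and unlisted blocks are zero. The $X$-part of $p_2$ is zero from time $2$ on.

| $k$ | in $z$ | in $\bar p_1$ |
|---|---|---|
| $4j+2$ | $X_1=\xi_j$ | $0$ |
| $4j+3$ | $X_2=\xi_j$ | $X_2=\delta_j\xi_j$ |
| $4j+4$ | $X_3=\xi_j,\ Y=\delta_j\xi_j$ | $X_3=\delta_j\xi_j$ |
| $4j+5$ | $X_0=\xi_{j+1}$ | $X_0=\xi_{j+1}$ |

The inputs $v^{X_1}$ and $v^Y$ vanish at even times, so the corresponding held inputs remain zero. The last row restores the hypothesis.

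It remains to check that (4) produces this schedule. The held input of agent 1 is at most four steps old. Hence all components of $z,p_i,\bar p_i$ other than $s,\omega$ are $O(\mu^{k+2})$ at time $k$, and
$$|\hat z[k-1]|=(1+O(\mu))\mu^{k-1}.$$
Since $h_2=0$, the errors $\varepsilon_2^a,\varepsilon_2^{a'}$ are $O(\mu^{k+8})$. Thus $\|\varepsilon_2[k]\|_{\Omega_2}=O(\mu^k)$.

By the table, $\mu^{1-k}\|\varepsilon_1[k]\|_{\Omega_1}$ equals $\frac32\tau\xi_j$ at $4j+2$, $\frac32$ at $4j+4$, and $0$ otherwise, up to $O(\mu)$. These values are either $\frac32$ or at most $\frac34$. This proves (a).

(b) The same estimates give silence at $t+1$. From then on, $X$ vanishes in $z,p_1,p_2$. Put $\alpha:=\mu^{t+9}$. Then $h_1^a=\alpha$ and $h_1^{a'}=O(\mu^2\alpha)$, and (5) gives $h_1^b=-2\alpha$.

Let $k\ge t+2$, and suppose that both agents are silent on $[t+1,k-1]$. Then $\hat a[k-1]=\alpha/2$ and $\hat b[k-1]=-\alpha$, so
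$$|\hat z[k-1]|^2\ge\mu^{2k-2}+\tfrac54\alpha^2 .$$
Up to $O(\mu^{k+7})$, the errors at time $k$ satisfy
$$(\varepsilon_1^a,\varepsilon_1^b)=(\alpha,-3\alpha),\qquad(\varepsilon_2^a,\varepsilon_2^b)=(0,-\alpha).$$
More precisely, $\varepsilon_2^a=-\mu^{k+8}$. The only other nonzero errors are $\varepsilon_1^{a'}=O(\mu^2\alpha)$ and $\varepsilon_i^y=O(\mu\alpha)$. The Cauchy–Schwarz inequality now gives, for both agents,
$$\|\varepsilon_i[k]\|_{\Omega_i}\le\big(\sqrt{6/5}+O(\mu)\big)\alpha+O(\mu^k)\le\sqrt{\tfrac{24}{25}+O(\mu)}\;|\hat z[k-1]|.$$
Both remain silent, with a margin of at least $\alpha/100$. Finally, $b[k]=v^b[k-1]\to\alpha$. ∎

**Lemma 5.** *If $\nu\notin\mathcal H$, then $\Lambda[k+9]=O(\mu)\Lambda[k]$ for every initial state and every $k\ge0$.*

*Proof.* The case $\Lambda[k]=0$ is trivial, so normalize $\Lambda[k]=1$. Write $\approx$ for equality up to $O(\mu)$. By Lemma 3, all later signals are $O(1)$. Thus $Az$, $Ap_i$, and all inputs other than $v^b$ are $\approx0$ from time $k$ on.

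At time $k+1$, each agent either replaces its held input or has weighted error at most $1$. In either case, its held components whose weight is at least $\mu^{-2}$ are $\approx0$, and they remain so. The only held components that can still be large are
$$\alpha:=h_1^a,\qquad\beta_1:=h_1^b,\qquad\beta_2:=h_2^b .$$
For $j\ge k+1$, all components of $p_i[j]$ other than $b$ agree with those of $Bh_i[j]$ up to $O(\mu)$. Hence $v^b[j]\approx\alpha[j]$.

It suffices to find $j\in[k+1,k+8]$ at which $\alpha,\beta_1,\beta_2\approx0$. Then $\Lambda[j+1]\approx0$, and Lemma 3 completes the proof.

Let $j\ge k+2$ satisfy $\alpha[j]\approx\alpha[j-1]$. Then $v^b[j]\approx v^b[j-1]$, so $p_i^b[j]\approx\beta_i[j]$ whether or not agent $i$ transmits at $j$. With all values taken at time $j$, silence at $j+1$ implies, for agents 1 and 2 respectively,
$$|(\alpha,\beta_1+\alpha)|\le\tfrac1{\sqrt2}|(\alpha,\beta_1+\beta_2)|+O(\mu), \tag{6}$$
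$$\sqrt{6/5}\;|\beta_2-\alpha|\le\tfrac12|(\alpha,\beta_1+\beta_2)|+O(\mu). \tag{7}$$

*Case 1: agent 1 transmits at some $j\in[k+2,k+6]$.* From then on, $\alpha,\beta_1,v^b\approx0$. If agent 2 transmits at $j+2$, then $\beta_2[j+2]\approx0$. Otherwise, (7) gives $\beta_2[j+1]\approx0$.

*Case 2: agent 1 is silent on $[k+2,k+6]$, and agent 2 transmits at some $j\in[k+2,k+5]$.* Then $\beta_2[j]\approx\alpha$, and (6) gives $\alpha,\beta_1,\beta_2\approx0$.

*Case 3: both agents are silent on $[k+2,k+5]$.* Both (6) and (7) hold at $j=k+2$. Let $t_1,t_2\le k+1$ be the last transmission times of the two agents.

- If $t_2>t_1$, then (5) gives $\beta_2\approx\alpha$, and we conclude as in Case 2.
- If $t_1=t_2$, then $h_1=h_2$. Hence $\alpha\approx0$ and $\beta_1=\beta_2$, and (7) gives $\beta_2\approx0$.
- If $t_1>t_2$, then (5) gives $\beta_1\approx-2\alpha$, and (7) gives $\beta_2=O(|\alpha|+\mu)$. It remains to prove $\alpha\approx0$.

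If $t_1>t_2>0$, then $|\alpha|=\mu^9|\omega[t_1]|\le\mu^9|\omega[t_2]|=|h_2^a|\approx0$.

Finally, let $t_1>t_2=0$. Suppose that $|\alpha|\ge\mu$, so that $w:=|\omega[t_1]|\ge\mu^{-8}$. The silence of agent 2 at $k+2$ and the weight $\mu^{-16}$ give $(h_2^a,h_2^{a'})=O(\mu^8)$. This vector equals $\mu^9(\omega[0],X[0])$. Moreover, $\beta_2=v^b[0]=O(1)$, which gives $a[0]=O(1)$. Consequently,
$$(\omega[0],X[0],a[0])=O(\mu^{-1})=O(\mu^7w).$$
Since $\omega[t_1]=\mu^{t_1}(s[0]+\omega[0])$, we have $w\le2\mu^{t_1}|s[0]|$.

The initial values of $a',b,y$ affect only the threshold at time $1$, when nobody transmits. We may therefore set them to zero. After division by $s[0]$, the initial state is within $O(\mu^{t_1+7})$ of the nominal one.

As long as the two trajectories have the same schedule, linearity and Lemma 3 keep them within $O(\mu^{t_1+7})$. Since $\|\varepsilon\|_{\Omega_1}=O(\mu^{-3})|\varepsilon|$, the two sides of (4) for agent 1 change by $O(\mu^{t_1+4})$. Up to time $t_1+4$, this is less than the margin in Lemma 4(a). Agent 2 is silent along both trajectories, so the schedules agree up to $t_1+4$.

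The machine does not halt, so agent 1 transmits at the multiple of four in $[t_1+1,t_1+4]$. This contradicts its silence on $[t_1+1,k+5]$. Hence $|\alpha|<\mu$. ∎

We can now state the main result.

**Theorem 1.** *For every $\rho>1$, there is a computable sequence of admissible two-agent designs $\mathcal D_\nu$ with the following properties under rule (1).*

1. *If $\nu\notin\mathcal H$, then $J_{\rm etc}\le\rho J_{\rm all}$ and consensus is reached for every initial state.*
2. *If $\nu\in\mathcal H$, then consensus fails and $J_{\rm etc}=\infty$ on a nonempty open set of initial states.*

*The dimensions are independent of $\rho$ and $\nu$, and the designs differ in a single entry of $A$. In particular, no algorithm distinguishes the two cases.*

*Proof.* Let $\nu\notin\mathcal H$. Since $\hat z=z$ at times $0$ and $1$, the first two stage costs equal those of all-time communication. By Lemma 3, every later stage cost is $O(\mu^2)|z[0]|^2$. By Lemmas 3 and 5, the sum over $k\ge9$ is also $O(\mu^2)|z[0]|^2$. As $J_{\rm all}\ge|z[0]|^2$, we obtain $\rho^\star\le1+O(\mu^2)$ uniformly in $\nu$. Fix $\mu$ so that this bound is at most $\rho$.

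Let $\nu\in\mathcal H$. By Lemma 4, the margins of all nominal triggering decisions have a common positive lower bound. By linearity and Lemma 3, every $z[0]$ sufficiently close to the nominal one generates the same schedule. Its $b$-component stays uniformly close to the nominal one and hence does not tend to zero. The last assertion follows from Lemma 2. ∎

Call an algorithm a *sound verifier* if it accepts only designs that reach consensus from every initial state. It may reject, or run forever, on any design.

**Corollary 1.** *For every sound verifier and every $\rho>1$, infinitely many admissible designs with $\rho^\star\le\rho$ are not accepted.*

*Proof.* Otherwise, the verifier accepts $\mathcal D_\nu$ for all but finitely many $\nu\notin\mathcal H$, and for no $\nu\in\mathcal H$. Running it in parallel with the machine, and storing the exceptions in a table, would decide $\mathcal H$. ∎

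*Remark 2:* Corollary 1 applies to every family of finite certificates that can be enumerated and checked. This includes matrix inequalities of increasing size, sum-of-squares certificates of increasing degree, and finite abstractions. It also applies to tests that claim any finite bound on $\rho^\star$, however loose.

## V. LQ Performance under Individual Time-Outs

The preceding construction uses arbitrarily long silences, which are often excluded in practice. Suppose now that agent $i$ transmits when (1) holds or when $T_i$ steps have passed since its own last transmission. We define $J_{\rm etc}$ and $\rho^\star$ for this rule, and take
$$T_1=T+1,\qquad T_2=T,\qquad T=640,\qquad D:=160.$$
The construction uses the offset between the transmission times of the two agents. This offset starts at zero and changes slowly, and the machine can run only when it is near $D$.

Let $\zeta$ consist of a scalar with $\omega^+=\omega/4$ and a shift register that stores $v[k-1],\dots,v[k-13T]$. The initial contents of the register are regarded as inputs at negative times. If agent $i$ last transmitted at $t$, its copy stores $v[j]$ correctly for $j\le t$, and stores $v[t]$ in place of the later inputs.

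The cells of depth at least $T$ are therefore exact in $\hat z[k]$. The difference of the first two cells of $\hat z[k]$ is
$$\tfrac12g[k]\,(v[k-1]-v[k-2]),$$
where $g[k]$ is the number of agents that transmit at $k-1$ or $k$.

For a small rational $\gamma\in(0,1]$, call the components of $4^kv[k]/\gamma$ *signals*. A row of $K_0$ can make a signal equal, for $k\ge0$, to any rational linear combination of the following terms, where $w$ is any signal:

- the constant source $\omega[0]$;
- a delay $(S^dw)[k]:=w[k-d]$, with $T\le d\le12T$;
- a gate $(\Gamma w)[k]:=g[k]\,(w[k-1]-4w[k-2])$.

Compositions are realized by giving each intermediate signal its own input. Applying $-\Gamma/3$ to the source gives a signal $\tilde g$ that equals $\omega[0]g[k]$ for $k\ge2$. Define
$$W_\varphi:=S^{2T-1}\,\Gamma\,S^{2T-\varphi-1}\,\Gamma\,S^{T+\varphi},\qquad\varphi\in\{D-2,D-1,D+1\}.$$

Extend the encoding of the machine by a scalar $o$. With $G:=2\cdot4^{11T}$, put
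$$\tilde M_\delta(\xi,o):=\big(M_\delta\xi,\ Go+\chi\xi-\chi M_\delta\xi\big),\qquad\tilde\xi_0:=(\xi_0,0).$$
Along the run, $o$ is zero until the machine halts and then takes the values $1,G,G^2,\dots$. We choose $K_0$ to realize a vector signal $\psi=(\psi^\xi,\psi^o)$ and a scalar signal $f$ given by
$$\psi=(W_{D-1}-W_{D+1})\big[\tilde M_0S^{6T}\psi+(\tilde M_1-\tilde M_0)W_{D-2}S^T\psi\big]+\tilde\xi_0(1-S^T)W_{D-1}\tilde g, \tag{8}$$
$$f=S^{T+D+2}\tilde g+S^{T+D+1}\tau\psi^\xi+\sum_{i=1}^{11}S^{iT+D+2}\psi^o . \tag{9}$$

Under all-time communication, $g\equiv2$ and $W_\varphi$ does not depend on $\varphi$. The feedback term in (8) then vanishes after a finite transient. Hence $H$ has only the eigenvalues $0$ and $1/4$. We apply Lemma 1 with $\lambda=1$.

Let $\varepsilon^*$ be the error in the cell of depth $T-2$ of the input $f$. We set
$$\|\varepsilon\|_{\Omega_1}^2=\kappa_0^2|\varepsilon|^2+\big(\tfrac32\,4^{3-T}\gamma^{-1}\varepsilon^*\big)^2,\qquad\Omega_2=\kappa_0^2I .$$

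**Lemma 6.** *There is a rational $\kappa_0>0$, independent of $\nu$, such that $\kappa_0|\varepsilon_i[k]|\le|\hat z[k-1]|/10$ along every trajectory. Consequently, agent 2 transmits exactly at the multiples of $T$, and agent 1 transmits at times $t_j=jT+\Delta_j$ with $\Delta_0=0$ and $|\Delta_{j+1}-\Delta_j|\le1$.*

*Proof.* Let $t\ge k-1-T$ be the earlier of the agents' last transmission times up to $k-1$. The vector $\hat z[k-1]$ contains $\omega[k-1]$ and $v[t-12T],\dots,v[t-1]$ exactly. These determine $v[t],\dots,v[k-1]$ through at most $T+1$ linear steps with bounded coefficients. Each $\varepsilon_i[k]$ is a bounded linear function of the latter inputs. This proves the inequality for small $\kappa_0$.

Thus (4) never holds for agent 2, and holds for agent 1 only if $\varepsilon_1^*\ne0$. This error is zero during the first $T-2$ steps after a transmission. ∎

A *pulse* is a signal supported at a single time.

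**Lemma 7.** *(a) For any input signal and any initial register, the output of $W_\varphi$ vanishes on $[5T,40T]$.*

*(b) As long as the offsets lie in $[-40,D]$, $W_\varphi$ delays a pulse at $jT$ by $5T$ if $\Delta_{j+1}\in\{\varphi,\varphi+1\}$, and removes it otherwise. It also removes pulses at $jT+1$, $t_j$, and $t_j+1$.*

*Proof.* (a) Up to time $40T$, Lemma 6 gives $|\Delta_j|\le40$. At nonnegative times, the output of the first gate is therefore supported within $41$ steps of $T\mathbb Z$. The following delay moves it to within $41$ steps of $T\mathbb Z-\varphi-1$. The second gate reads only times within $43$ steps of $T\mathbb Z$, so it receives nothing. The initial contents of the later stages have left by time $5T$.

(b) A gate turns a unit pulse at $t$ into pulses of size $g[t+1]$ at $t+1$ and $-4g[t+2]$ at $t+2$. A pulse at $jT$ reaches the first gate at $(j+1)T+\varphi$. Its first output has gain one if $\Delta_{j+1}\in\{\varphi,\varphi+1\}$, and is zero otherwise.

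The two outputs reach the second gate at $(j+3)T$ and $(j+3)T+1$. If either is nonzero, the offset is near $D$, so only agent 2 opens this gate. It passes the first pulse with gain one and removes the second. For a pulse at $jT+1$, both outputs arrive one step later and are removed. Pulses at $t_j$ and $t_j+1$ reach the first gate more than $100$ steps away from every transmission. ∎

**Theorem 2.** *There are constants $\rho_0,C_0$ and a computable sequence of admissible two-agent designs of fixed dimensions with the following properties under the time-outs $T_1=641$ and $T_2=640$.*

1. *If $\nu\notin\mathcal H$, then $\rho^\star\le\rho_0$, and $|z[k]|\le C_04^{-k}|z[0]|$ for every initial state.*
2. *If $\nu\in\mathcal H$, then $|z[k]|\to\infty$ for every initial state outside a hyperplane.*

*In particular, no algorithm distinguishes the two cases.*

*Proof.* By Lemma 7(a) and (8), $\psi=0$ on $[6T,40T]$. All other signals are computed from $\psi$ and the source with total delay less than $12T$. From time $18T$ on, they depend on the initial register only through the schedule. By time $32T$, the earlier values have left $z$ and both copies. If $\omega[0]=0$, everything is then zero. Otherwise, normalize $\omega[0]=1$.

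*The triggering decisions.* Let $t=t_j$ with $j\ge32$, and suppose that $f[t]=0$. At $k=t+T-1$, the weighted error $\frac32 4^{3-T}\gamma^{-1}|\varepsilon_1^*|$ equals $\frac32\,4^{1-k}|f[t+1]|$. At $k=t+T$, if agent 1 has not yet transmitted, it equals $\frac32\,4^{1-k}|f[t+2]|$. Assume that at these times
$$1\le4^{k-1}|\hat z[k-1]|\le\tfrac54\max\{1,f[t+2]\}. \tag{10}$$
Then Lemma 6 and (4) give
$$\Delta_{j+1}-\Delta_j=\begin{cases}-1&\text{if }f[t+1]=f[t+2]=1,\\ 0&\text{if }0\le f[t+1]\le\frac12,\ f[t+2]\ge1,\\ +1&\text{if }f[t+1]=f[t+2]=0.\end{cases} \tag{11}$$
We describe the trajectory by induction on time, and then check that each induction step satisfies (10).

*Starting the machine.* While $\psi=0$, (9) shows that $(f[t],f[t+1],f[t+2])$ is $(0,0,0)$ if $\Delta_j<D$, and $(0,0,1)$ if $\Delta_j=D$. The offset therefore rises to $D$ and stays there. Let $j_1$ be the first index with $\Delta_{j_1}=D-1$. As long as the later offsets lie in $\{D-1,D\}$, Lemma 7(b) shows that the last term of (8) is a single pulse $\tilde\xi_0$ at time $(j_1+4)T$.

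*One step of the machine.* Suppose that $\psi$ has a pulse $(\xi,o)$ at $jT$, where $\xi$ is a configuration of the run with branch $\delta$, and that $\Delta_{j+1}=D$. By (9), $f[t_{j+1}]=0$ and $f[t_{j+1}+1]=\tau\xi$. Then (11) gives $\Delta_{j+2}=D-\delta$ and $\Delta_{j+3}=\dots=\Delta_{j+12}=D$. By Lemma 7(b), the bracket in (8) is the pulse $\tilde M_\delta(\xi,o)$ at $(j+6)T$. It reappears in $\psi$ at $(j+11)T$. Thus the machine performs one step every $11T$ time steps.

*Verification of (10).* The lower bound is supplied by $\omega$. From time $18T$ on, every signal is bounded by a constant times one plus the largest value of $\psi^o$ so far. The sum in (9) repeats each pulse of $\psi^o$ for eleven periods. Hence this largest value is at most $G\max\{1,f[t+2]\}$ at the two decision times. It follows that
$$4^{k-1}|\hat z[k-1]|\le1+C\gamma\max\{1,f[t+2]\},$$
with $C$ independent of $\gamma$ and $\nu$. Choosing $\gamma\le1/(4C)$ closes the induction.

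If $\nu\notin\mathcal H$, all signals are uniformly bounded after time $18T$. The first $32T$ steps have bounded linear gain under every schedule. Hence $|z[k]|+|v[k]|\le C_04^{-k}|z[0]|$, and $J_{\rm all}\ge|z[0]|^2$ gives a uniform bound $\rho_0$.

If $\nu\in\mathcal H$ and $\omega[0]\ne0$, the pulses of $\psi^o$, measured in the original units, eventually double every $11T$ steps. The register always contains one of them, so $|z[k]|\to\infty$. ∎

## VI. Certification by Joint Broadcasts

We return to admissible designs on arbitrary connected graphs. When all agents transmit at the same time, the protocol restarts from the current physical state. This property yields finite certificates.

Write $V:=J_{\rm all}$. It is a rational quadratic form, computable from a Lyapunov equation, and has the same kernel as $q(x):=x^\top(L\otimes Q)x$. Choose $\kappa$ with $V\le\kappa q$. Let $J_M(x)$ be the cost of the first $M$ steps from $x[0]=x$.

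Only finitely many schedules of length $M$ exist. Each occurs on a set defined by rational quadratic inequalities, on which $x[M]$ is linear and $J_M$ is quadratic. For rational $\rho\ge0$, the tests below are therefore first-order sentences over the reals. Their truth is decidable by Tarski's theorem [14].

**Theorem 3.** *Suppose that, in addition to (1), all agents transmit at every multiple of some $T\ge1$. Let $\rho^\star$ be the ratio of this protocol. For a positive multiple $M$ of $T$, consider the test*
$$J_M(x)+\rho V(x[M])\le\rho V(x)\qquad\text{for all }x. \tag{12}$$
*If (12) holds, then $\rho^\star\le\rho$. Conversely, if $\rho^\star<\rho$, then (12) holds whenever*
$$M\ge T\kappa\rho\,\ln\frac{\kappa\rho^2}{\rho-\rho^\star}.$$
*Moreover, an algorithm distinguishes $\rho^\star<\rho$ from $\rho^\star>\rho$, and $\rho^\star$ can be computed to any accuracy whenever it is finite.*

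*Proof.* Applying (12) at $x[0],x[M],x[2M],\dots$ and summing gives $J_{\rm etc}\le\rho V$.

Let $\rho^\star<\rho$. The restart property gives $J_{\rm etc}(x)=J_T(x)+J_{\rm etc}(x[T])$, and $J_T\ge q\ge J_{\rm etc}/(\kappa\rho)$. Iterating, and using $V\le\kappa J_{\rm etc}$, we obtain
$$\rho V(x[M])\le\kappa\rho^2e^{-M/(T\kappa\rho)}V(x)\le(\rho-\rho^\star)V(x).$$
Adding $J_M\le\rho^\star V$ proves (12).

If $\rho^\star>\rho$, then $J_M(x)>\rho V(x)$ for some $M$ and $x$. This is also decidable for each $M$. Running both tests for increasing $M$ separates the two cases. Running them over all pairs $(M,\rho)$ gives upper and lower bounds that converge to any finite $\rho^\star$. ∎

Theorem 3 concerns the modified protocol, whose ratio may differ from the original one. Random broadcast times preserve the original level.

**Theorem 4.** *Let $\rho^\star$, $J_M$, and $x[M]$ refer to the unmodified rule (1). Add joint broadcasts separated by independent gaps that are uniform on $\{1,\dots,T\}$ and common to all agents. If*
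$$\frac1T\sum_{M=1}^T\big(J_M(x)+\rho V(x[M])\big)\le\rho V(x)\qquad\text{for all }x, \tag{13}$$
*then, for every initial state, the modified protocol has expected cost at most $\rho J_{\rm all}$ and reaches consensus almost surely. If $\rho^\star<\rho$, then (13) holds for every $T\ge\kappa\rho^2/(\rho-\rho^\star)$.*

*Proof.* By the restart property and (13), the conditional expected cost of each gap is at most the expected decrease of $\rho V$ over that gap. Summation and monotone convergence give the bound. The cost is then finite almost surely, which implies consensus.

If $\rho^\star<\rho$, then $\sum_{M\ge1}V(x[M])\le\kappa J_{\rm etc}(x)\le\kappa\rho V(x)$. The left side of (13) is therefore at most $(\rho^\star+\kappa\rho^2/T)V(x)$. ∎

## VII. Discussion

Theorems 2 and 3 both concern protocols with bounded inter-transmission times. In Theorem 2, the agents eventually stop transmitting together, so a guarantee for initial states says nothing uniform about the internal states reached later. In Theorem 3, the guarantee applies anew every $T$ steps. Thus bounding silence does not suffice for complete certification, whereas regular synchronization does.

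The negative results are worst-case statements. They use agents of large dimension and badly scaled, unequal weights $\Omega_1,\Omega_2$. They do not affect the validity of the sufficient condition in [1], and they leave special classes such as single integrators open.

The positive results establish completeness, without a claim of efficiency. In Theorem 4, the forced broadcasts have mean rate $2/(T+1)$, which can be arbitrarily small. We do not bound their effect on the number of transmissions caused by (1).

## VIII. Conclusion

For general linear agents, the worst-case LQ ratio of the asynchronous rule in [1] cannot be approximated within any factor by an algorithm, and no sound verifier accepts all almost lossless designs. Inapproximability persists under individual time-outs. Periodic joint broadcasts make every finite ratio computable, and rare random ones make any level above the original ratio certifiable in expectation. It remains to find efficient versions of these certificates and to identify classes of agents for which asynchronous triggering can be analyzed exactly.
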